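# On a Short Derivation of the Gaussian Rate-Distortion-Perception Function and Its Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the main result of Serra, Stavrou and Kountouris on the rate-distortion-perception function (RDPF) of a Gaussian vector under mean squared error (MSE) and jointly Gaussian reconstruction. The result states that the problem splits along the eigenvectors of the source covariance, and that alternating between the distortion and perception allocations solves it. We describe a perception level by the smallest standard deviation that it allows. In this variable the scalar RDPF is given by one formula, independent of the divergence, which yields the converse, the test channel, and the convexity and smoothness needed for convergence. The same argument handles both Kullback–Leibler divergences, the geometric Jensen–Shannon divergence, and the squared Hellinger and Wasserstein-2 distances. It uses no singular value majorization, no Lambert function and no external convergence theorem. It also improves the known $\mathcal O(1/\sqrt n)$ rate of the algorithm to a linear rate.

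## I. Introduction

Shannon's rate-distortion function [2] gives the least rate at which a source can be described with a prescribed average error. For a Gaussian vector under MSE, it is found by treating the principal components separately and sharing the distortion among them [4, Section 10.3].

The RDPF of Blau and Michaeli [3] also limits a divergence between the laws of the source and of its reconstruction, so that two budgets must be shared. Serra, Stavrou and Kountouris [1, Section IV-A] showed that the principal components can still be treated separately, and that optimizing the two allocations in turn converges to an optimal solution. We give a simpler proof of this result.

### A. Related Work

The proof in [1] has three parts. The scalar problems are solved one divergence at a time through the Karush–Kuhn–Tucker conditions. The vector problem is reduced to them by six matrix inequalities, which draw on the polar decomposition and on the majorization theorems of Lidskii and Weyl. Convergence is then taken from a theorem of Grippo and Sciandrone [5], and the rate is obtained separately. The recent tutorial [6] keeps this divergence-specific approach.

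The closest alternative is due to Qian *et al.* [7]. They obtain the reduction and a generalized reverse water-filling solution for the reverse Kullback–Leibler (KL) divergence and the Wasserstein-2 distance. For these two metrics, our reduction is in substance the same classical coordinatewise argument. Their work covers neither the other three metrics nor the alternating scheme. Extensions to limited common randomness appear in [10], [11].

The scalar Wasserstein-2 formula is due to Zhang *et al.* [8]. The reading of a perception level as a lower bound on the standard deviation appears in Xie *et al.* [9] and, for $\alpha$-divergences, in [6, Theorem 4]. Rates for alternating minimization with one smooth block are known from Mairal [12] and Beck [13]. Our descent estimate follows the surrogate argument of [12, Proposition 2.2], credited there to Nesterov, and is proved here in full.

### B. Our Approach and Contributions

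The simplification comes from a change of variable. We replace each perception level by a floor $u$ on the standard deviation of the reconstruction, capped at that of the source.

- In Section II, the cap reduces the tensorization of four of the five metrics to a single use of Jensen's inequality. The fifth needs only the Cauchy–Schwarz inequality.
- In Section III, one identity, Stewart's theorem from plane geometry, replaces the five scalar derivations. The resulting rate is visibly convex. Its derivative in $u$ is Lipschitz, whereas its slope in the perception level is unbounded.
- In Section IV, we deduce the reduction [1, (24)–(25)], the convergence theorem [1, Theorem 5] and a stronger form of the rate bound [1, Theorem 6]. The last two rest on the same one-step inequality.

Beyond calculus, linear algebra and elementary convexity, we use only that conditioning reduces entropy and that the Gaussian law maximizes entropy for a given second moment.

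### C. Notation

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $i$ ranges over $1,\dots,N$. Bold letters denote vectors, as in $\mathbf D=[D_i]$. Results of [1] are numbered as in its arXiv version.

## II. Preliminaries on the RDPF and the Perception Metrics

### A. RDPF

**Problem 1** ([1, Problem 2] with MSE). Let $X\sim\mathcal N(\mu_X,\Sigma_X)$ on $\mathbb R^N$ with $\Sigma_X\succ0$. For finite $D>0$ and $P\ge0$, find
$$
R(D,P)=\min\big\{I(X;\hat X):\ \mathbb E\|X-\hat X\|^2\le D,\ \ d(p_X,p_{\hat X})\le P\big\}. \tag{1}
$$
The minimum is over $\hat X=\mu_X+A(X-\mu_X)+W$, where $A\in\mathbb R^{N\times N}$ and $W\sim\mathcal N(0,\Sigma_W)$, $\Sigma_W\succeq0$, is independent of $X$.

Write $\Sigma_X=V\Lambda V^T$ with $V$ orthogonal and $\Lambda=\operatorname{diag}(\lambda_i)$, and put $\sigma_i=\sqrt{\lambda_i}$. The map $x\mapsto V^T(x-\mu_X)$ preserves mutual information, MSE and the five metrics below. We work in these coordinates, so the $X_i\sim\mathcal N(0,\lambda_i)$ are independent.

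### B. Divergence Functions

The metrics of [1] are the squared Wasserstein-2 distance $\mathrm W_2^2$, the direct and reverse KL divergences, the squared Hellinger distance, and the geometric Jensen–Shannon (GJS) divergence [14].

Let $\mathrm B(p,q)=-\log\int\sqrt{pq}$. The Hellinger constraint $\int(\sqrt p-\sqrt q)^2\le P$ is void for $P\ge2$, and otherwise reads $\mathrm B\le-\log(1-P/2)$. As in [1], we use this additive form. The GJS divergence is the average of the KL divergences from $p$ and from $q$ to their normalized geometric mean $e^{\mathrm B}\sqrt{pq}$. Hence
$$
\mathrm D_{\rm GJS}(p\|q)=\tfrac14\mathrm D_{\rm KL}(p\|q)+\tfrac14\mathrm D_{\rm KL}(q\|p)-\mathrm B(p,q). \tag{2}
$$
We give it the value $+\infty$ on mutually singular laws.

**Definition 1** (Admissibility). A divergence $d$ is *admissible* if there are continuous, convex, strictly decreasing functions $\varphi_i:[0,\sigma_i]\to[0,\infty]$, with $\varphi_i(\sigma_i)=0$, such that
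$$
d\big(p_X,\mathcal N(0,C)\big)\ \ge\ \sum_i\varphi_i\big(\min\{\sqrt{C_{ii}},\sigma_i\}\big)\qquad\text{for all }C\succeq0, \tag{3}
$$
with equality when $C$ is diagonal and $C\preceq\Lambda$.

**Proposition 1.** *All five metrics are admissible. Their functions $\varphi_i$ are strongly convex, smooth where finite, and satisfy $\varphi_i'(\sigma_i)=0$.*

*Proof:* See Appendix A.

**Remark 1** (On the cap in (3)). Without the cap, the coordinatewise argument fails. Take $\Lambda=I$ and $C=\left[\begin{smallmatrix}10&5\\5&10\end{smallmatrix}\right]$. The direct KL divergence is $\frac12(\log75+\frac4{15}-2)\approx1.29$, while the two marginal divergences sum to $\log 10-\frac9{10}\approx1.40$.

## III. A Single Formula for Scalar-Valued Gaussian Sources

Fix $\lambda=\sigma^2>0$. For $D\ge0$ and $u\in\mathbb R$, define
$$
m(D,u)=\min_{0\le b\le1}\big\{(1-b)\lambda+bD-b(1-b)u^2\big\},\qquad r(D,u)=\frac12\log\frac{\lambda}{m(D,u)}, \tag{4}
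$$
with $r=+\infty$ where $m\le0$. As a minimum of concave functions, $m$ is concave. It is also continuous and at most $\min\{\lambda,D\}$. Thus $r$ is a jointly convex, continuous map into $[0,\infty]$.

The expression in braces equals $\lambda-b(\lambda+u^2-D)+b^2u^2$. Put $t=\sqrt{\lambda-m}$. For $u\ge0$, minimizing this quadratic gives the three operating regions of [1].

- **Case I:** If $D\le\lambda-u^2$, then $b=1$ and $m=D$.
- **Case II:** If $D\ge\lambda+u^2$, then $b=0$ and $m=\lambda$.
- **Case III:** If $|\lambda-D|\le u^2$, then $2bu^2=\lambda+u^2-D$ and $m=\lambda-b^2u^2$. Consequently,
$$
t=bu\le u,\qquad D=m+(u-t)^2. \tag{5}
$$

**Lemma 1.** *Let $X\sim\mathcal N(0,\lambda)$ and $0\le u\le\sigma$.*

*(a) If $\mathbb E(X-\hat X)^2\le D$ and $\mathbb E\hat X^2\ge u^2$, then $I(X;\hat X)\ge r(D,u)$.*

*(b) Let $D>0$ and $v=\max\{u,t\}$. The Gaussian channel $\hat X=aX+W$ with*
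$$
a=tv/\lambda,\qquad \sigma_W^2=mv^2/\lambda \tag{6}
$$
*has rate $r(D,u)<\infty$, MSE at most $D$, and output standard deviation $v\in[u,\sigma]$.*

*(c) For $D>0$, the function $r(D,\cdot)$ is continuously differentiable near $[0,\sigma]$. On $[0,\sigma]$ its derivative is Lipschitz with constant $2/\min\{\lambda,D\}$.*

*Proof:* See Appendix B.

## IV. Reduction and Computation for Vector-Valued Gaussian Sources

### A. Reduction to the Eigenvectors

Let $m_i,r_i$ be the functions (4) for $\lambda=\lambda_i$. Set
$$
R_i(D_i,P_i)=r_i\big(D_i,\varphi_i^{-1}(P_i)\big), \tag{7}
$$
where $\varphi_i^{-1}(P_i)=0$ for $P_i>\varphi_i(0)$.

**Theorem 1** (Reduction). *For every admissible divergence,*
$$
R(D,P)=\min_{\mathbf D,\mathbf P\ge0}\Big\{\sum_iR_i(D_i,P_i):\ \sum_iD_i\le D,\ \ \sum_iP_i\le P\Big\}. \tag{8}
$$
*Given a minimizer, let $(a_i,\sigma_{W,i}^2)$ be the parameters (6) at $(D_i,\varphi_i^{-1}(P_i))$. Then (1) is attained by*
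$$
A=V\operatorname{diag}(a_i)V^T,\qquad\Sigma_W=V\operatorname{diag}(\sigma^2_{W,i})V^T. \tag{9}
$$
*In particular, $A$, $\Sigma_W$ and $\Sigma_X$ commute pairwise.*

*Proof:* See Appendix C.

For each of the five metrics, the case $N=1$ shows that $R_i$ is the scalar Gaussian RDPF of $X_i$.

### B. The Alternating Minimization Scheme

Start from any $\mathbf P^{(0)}\ge0$. For $n=1,2,\dots$, the *constrained form* of the scheme performs two steps:

- choose $\mathbf D^{(n)}$ to minimize $\sum_iR_i(D_i,P_i^{(n-1)})$ subject to $\sum_iD_i\le D$;
- choose $\mathbf P^{(n)}$ to minimize $\sum_iR_i(D_i^{(n)},P_i)$ subject to $\sum_iP_i\le P$.

The *Lagrangian form* [1, Algorithm 1] drops the two constraints and adds $s_1\sum_iD_i+s_2\sum_iP_i$ to the objective, with $s_1,s_2>0$. A minimizer of this objective solves (8) at its own total levels.

If a step has several minimizers, we take one with the smallest sum of entries. Some such rule is necessary, since with a slack budget the iterates could jump between minimizers forever.

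**Theorem 2** (Convergence). *For every admissible divergence and in both forms, $(\mathbf D^{(n)},\mathbf P^{(n)})$ converges to a minimizer. The objective exceeds its minimum by $\mathcal O(1/n)$, however ties are broken.*

*Proof:* See Appendix D.

**Theorem 3** (Convergence rate). *Consider the Lagrangian form for any of the five metrics. With $w=1/(2s_1)$ and $u_i=\varphi_i^{-1}(P_i^{(n)})$,*
$$
D_i^{(n+1)}=\begin{cases}w,& w\le\lambda_i-u_i^2,\\[2pt] \lambda_i+u_i^2+w-\sqrt{w^2+4\lambda_iu_i^2},&\text{otherwise.}\end{cases} \tag{10}
$$
*For some $q<1$, the objective gap, the distance to the minimizer and the norm of the gradient of the Lagrangian are all $\mathcal O(q^n)$.*

*Proof:* See Appendix E.

Formula (10) replaces the metric-by-metric expressions of [1, Theorem 7 and Table I]. At $u_i=\sigma_i$ it gives the perfect realism solution [1, Corollary 3].

**Remark 2** (On abstract constraints). The results of [1] are also phrased for unspecified constraints satisfying
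$$
\mathbb E\Delta(X,\hat X)\ge\sum_ig\big(\mathbb E\Delta(X_i,\hat X_i)\big),\qquad d(p_X,p_{\hat X})\ge\sum_ih\big(d(p_{X_i},p_{\hat X_i})\big),
$$
with equality understood for independent pairs $(X_i,\hat X_i)$. Here the reduction needs only the first inequality in (12) below. Running the $N$ marginal channels independently preserves both constraints and does not increase the rate.

The convergence proof in [1] relies on a convex, continuously differentiable objective over a compact product of convex sets. Under these hypotheses, Step 1 of Appendix D applies with $\mathbf P$ in place of $\mathbf u$. By uniform continuity of the gradient, the last term of (13) becomes $o(\theta)$, uniformly in $n$. The gap $e_n$ therefore satisfies $\limsup e_n\le o(\theta)/\theta$. Letting $\theta\to0$ shows that every limit point is optimal, which is the conclusion drawn from [5] in [1].

The proof of [1, Theorem 6] treats the Lagrangian as unconstrained, with $L$-Lipschitz block gradients. Then (13) holds as written and $e_n=\mathcal O(1/n)$. Each block gradient has norm at most $\sqrt{2Le_n}=\mathcal O(1/\sqrt n)$.

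**Remark 3** (On the need for regularity). Tensorization and convexity of $d$ in its second argument do not by themselves imply convergence. Let $\Lambda=I$, $N=2$, and let $d$ be the Schatten-1 distance between second-moment matrices. Then (3) holds with the concave function $\varphi_i(u)=1-u^2$.

For $(D,P)=(\frac52,1)$, consider $\mathbf D=(\frac32,1)$ and $\mathbf P=(0,1)$. The slope of the rate in $D_1$ is $-\frac2{15}$, and its one-sided slopes in $D_2$ are $-\frac12$ and $0$. Its slopes in $u_1^2$ and $u_2^2$ are $\frac1{10}$ and $\frac18$. Both steps therefore leave this point fixed. Yet its rate $\frac12\log\frac{16}{15}$ exceeds the rate $\log\frac{32}{31}$ of the equal split.

## Appendix A: Tensorization (Proof of Proposition 1)

For $\mathrm W_2^2$, take $\varphi_i(u)=(\sigma_i-u)^2$. By the Cauchy–Schwarz inequality, every coupling has $\mathbb E(X_i-\hat X_i)^2\ge(\sigma_i-\sqrt{C_{ii}})^2$, which gives (3). For diagonal $C\preceq\Lambda$, rescaling each $X_i$ attains equality.

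For the other four metrics, let $\psi(x)=d(\mathcal N(0,1),\mathcal N(0,x^2))\ge0$ and $\varphi_i(u)=\psi(u/\sigma_i)$. With $y=x^{-2}$, we have:

| Metric | $\psi(x)$ | $\psi''(x)$ |
|---|---|---|
| direct KL | $\frac12(x^{-2}-1)+\log x$ | $3y^2-y$ |
| reverse KL | $\frac12(x^2-1)-\log x$ | $1+y$ |
| $\mathrm B$ | $\frac12\log\frac{1+x^2}{2x}$ | $\frac y2+\frac{1-x^2}{(1+x^2)^2}$ |
| GJS | $\frac18(x-x^{-1})^2-\psi_{\rm B}(x)$ | $\frac14(1+3y^2)-\psi_{\rm B}''(x)$ |

In each row $\psi''\ge\frac12$ on $(0,1]$. For the last row, $\psi_{\rm B}''\le\frac y2+(y-1)$ gives $\psi''\ge\frac34(y-1)^2+\frac12$. Since $\psi(1)=\psi'(1)=0$ and $\psi(0^+)=\infty$, the $\varphi_i$ have the stated shape.

It remains to prove (3). For singular $C$ its left side is infinite. Otherwise write $\Lambda^{-1/2}C\Lambda^{-1/2}=Q\operatorname{diag}(\kappa_j)Q^T$ with $Q$ orthogonal. The KL divergences and $\mathrm B$ are invariant under invertible linear maps and additive over products, and by (2) so is GJS. Hence $d=\sum_j\psi(\sqrt{\kappa_j})$, which settles the equality case.

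The function $\chi(\kappa)=\psi(\min\{\sqrt\kappa,1\})$ is a decreasing convex function of a concave function, so it is convex. The rows and columns of $[Q_{ij}^2]$ sum to one. Jensen's inequality, used as in the classical argument of Schur and Peierls, now gives
$$
d\ \ge\ \sum_j\chi(\kappa_j)=\sum_i\sum_jQ_{ij}^2\,\chi(\kappa_j)\ \ge\ \sum_i\chi\Big(\sum_jQ_{ij}^2\kappa_j\Big)=\sum_i\chi\Big(\frac{C_{ii}}{\lambda_i}\Big).
$$
This is (3). ∎

## Appendix B: Proof of Lemma 1

*(a)* Expanding the squares verifies Stewart's identity
$$
\mathbb E(X-b\hat X)^2=(1-b)\lambda+b\,\mathbb E(X-\hat X)^2-b(1-b)\,\mathbb E\hat X^2. \tag{11}
$$
For the minimizing $b$ in (4), the right side is at most $m(D,u)$. In terms of differential entropy, $I(X;\hat X)\ge \mathsf h(X)-\mathsf h(X-b\hat X)\ge r(D,u)$.

*(b)* Since $u^2\le\lambda$, we have $m\ge(1-b)^2\lambda+bD\ge\frac34\min\{\lambda,D\}>0$. In particular $t<\sigma$. The channel (6) has output variance $v^2$, rate $\frac12\log(\lambda/m)$ and MSE $m+(v-t)^2$. This MSE is $D$ in Case I, where $v=t$. It is $\lambda+u^2\le D$ in Case II, and it is $D$ in Case III by (5).

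*(c)* The even function $m(D,\cdot)$ is constant where $u^2\le|\lambda-D|$. Elsewhere $m=\lambda-(\lambda-D+u^2)^2/(4u^2)$, so
$$
m'=-2b(1-b)u,\qquad m''=-\frac12-\frac{3(\lambda-D)^2}{2u^4}\in[-2,0].
$$
The derivative $m'$ vanishes where the two regions meet, so $m$ is continuously differentiable. On $[0,\sigma]$ we have $(m')^2\le(1-b)u^2\le m$. Thus, away from the junction,
$$
0\le r''=-\frac{m''}{2m}+\frac{(m')^2}{2m^2}\le\frac3{2m}\le\frac{2}{\min\{\lambda,D\}}.\qquad∎
$$

## Appendix C: Proof of Theorem 1

Let $\hat X$ be feasible in (1). Put $D_i=\mathbb E(X_i-\hat X_i)^2$, $u_i=\min\{(\mathbb E\hat X_i^2)^{1/2},\sigma_i\}$ and $P_i=\varphi_i(u_i)$. By (3), this allocation is feasible in (8). Independence of the $X_i$ and Lemma 1(a) give
$$
I(X;\hat X)\ \ge\ \sum_iI(X_i;\hat X_i)\ \ge\ \sum_iR_i(D_i,P_i). \tag{12}
$$

Conversely, the minimum in (8) is attained by compactness. It is finite, as $D_i=D/N$ shows, so a minimizer has all $D_i>0$. Put $u_i=\varphi_i^{-1}(P_i)$ and run the channels of Lemma 1(b) independently. The result is (9). Its rate is $\sum_iR_i(D_i,P_i)$ and its MSE is at most $D$. By the equality case of (3), its divergence is $\sum_i\varphi_i(v_i)\le\sum_i\varphi_i(u_i)\le P$. ∎

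## Appendix D: Proof of Theorem 2

In the variables $u_i=\varphi_i^{-1}(P_i)$, both forms alternately minimize
$$
F(\mathbf D,\mathbf u)=f(\mathbf D,\mathbf u)+\alpha(\mathbf D)+\beta(\mathbf u),\qquad f=\sum_ir_i(D_i,u_i).
$$
In the Lagrangian form, $\alpha=s_1\sum_iD_i$ and $\beta=s_2\sum_i\varphi_i(u_i)$. In the constrained form, each of $\alpha,\beta$ is $0$ when its budget is respected and $+\infty$ otherwise. We set them to $+\infty$ outside $\mathbf D\ge0$ and $\prod_i[0,\sigma_i]$, respectively. All three terms are nonnegative, convex and lower semicontinuous, and $\alpha,\beta$ have compact sublevel sets. Hence every step has a minimizer.

For $n\ge1$, the values $F_n=F(\mathbf D^{(n)},\mathbf u^{(n)})$ are finite and nonincreasing. Therefore $\min\{\lambda_i,D_i^{(n)}\}\ge m_i\ge\lambda_ie^{-2F_1}$. Lemma 1(c) then holds along the whole sequence with the constant $L=2e^{2F_1}/\min_i\lambda_i$. Let $e_n=F_n-\min F$.

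**Step 1: The one-step inequality.** We claim that for every minimizer $(\mathbf D^*,\mathbf u^*)$, every $n\ge1$ and every $\theta\in[0,1]$,
$$
e_{n+1}\le(1-\theta)e_n+\tfrac L2\theta^2\|\mathbf u^{(n)}-\mathbf u^*\|^2. \tag{13}
$$
Write $\mathbf u=\mathbf u^{(n)}$ and $\boldsymbol\delta=\theta(\mathbf u^*-\mathbf u)$. On $\mathbb R^N$, define
$$
G=\inf_{\mathbf D\ge0}\{f(\mathbf D,\cdot)+\alpha(\mathbf D)\},\qquad U=f(\mathbf D^{(n+1)},\cdot)+\alpha(\mathbf D^{(n+1)}).
$$
Then $G$ is convex and $G\le U$, with equality at $\mathbf u$ by the choice of $\mathbf D^{(n+1)}$. As $\varepsilon\downarrow0$,
$$
G(\mathbf u+\boldsymbol\delta)-G(\mathbf u)\ge\frac{G(\mathbf u)-G(\mathbf u-\varepsilon\boldsymbol\delta)}\varepsilon\ge\frac{U(\mathbf u)-U(\mathbf u-\varepsilon\boldsymbol\delta)}\varepsilon\to\nabla U(\mathbf u)^T\boldsymbol\delta .
$$
With Lemma 1(c), this gives $U(\mathbf u+\boldsymbol\delta)\le G(\mathbf u+\boldsymbol\delta)+\frac L2\|\boldsymbol\delta\|^2$. Since $\mathbf u^{(n+1)}$ minimizes $U+\beta$ and $G+\beta$ is convex,
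$$
F_{n+1}\le(G+\beta)(\mathbf u+\boldsymbol\delta)+\tfrac L2\|\boldsymbol\delta\|^2\le(1-\theta)F_n+\theta\min F+\tfrac L2\|\boldsymbol\delta\|^2 .
$$
This proves (13).

Now $\|\mathbf u^{(n)}-\mathbf u^*\|^2\le\operatorname{Tr}\Lambda$. Taking $\theta=2/(n+1)$ gives, by induction, $e_n\le2L\operatorname{Tr}\Lambda/(n+1)$ for $n\ge2$. The iterates are bounded, and all their limit points are minimizers. It remains to show that there is only one.

**Step 2: Uniqueness of the limit point.** By the tie rule, or because $s_1,s_2>0$, no step spends budget that fails to lower the rate. Cases I and II therefore give
$$
D_i^{(n)}\le\lambda_i+(u_i^{(n-1)})^2\le2\lambda_i,\qquad|\lambda_i-D_i^{(n)}|\le(u_i^{(n)})^2, \tag{14}
$$
and $P_i^{(n)}=\varphi_i(u_i^{(n)})$. In particular, every limit point satisfies (5) in each coordinate.

Suppose $(\mathbf D,\mathbf u)\ne(\mathbf D',\mathbf u')$ are limit points. They have the same values $m_i$, since otherwise their midpoint would have smaller $F$ by strict convexity of $-\log$. So they have the same $t_i$, and (5) forces $\mathbf u\ne\mathbf u'$. Put
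$$
\bar u_i=\frac{u_i+u_i'}2,\qquad\bar D_i=m_i+(\bar u_i-t_i)^2=\frac{D_i+D_i'}2-\frac{(u_i-u_i')^2}4 .
$$
Choosing $b$ with $b\bar u_i=t_i$ in (4) attains the minimum there, so $(\bar{\mathbf D},\bar{\mathbf u})$ has the same rate as the two limit points. Compared with their average totals, it uses no more perception and strictly less distortion.

In the Lagrangian form this is a contradiction. In the constrained form we obtain a minimizer with $\sum_i\bar D_i<D$. Each $m_i(\cdot,\bar u_i)$ is concave and eventually equals $\lambda_i$, so it increases strictly while below $\lambda_i$. The spare budget would thus lower the rate unless all $t_i=0$. The proof is complete except when
$$
\min F=0\quad\text{and}\quad\gamma:=D-\operatorname{Tr}\Lambda-\|\bar{\mathbf u}\|^2>0 .
$$

**Step 3: Zero rate with spare distortion.** For $k\in\{n,n+1\}$, let $x=\lambda_i+(u_i^{(n)})^2-D_i^{(k)}$. By (14), $x\in[0,2\lambda_i]$. Taking $b=x/(2\lambda_i)$ in (4) gives $e_n\ge r_i(D_i^{(k)},u_i^{(n)})\ge x^2/(8\lambda_i^2)$. Hence
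$$
0\le\lambda_i+(u_i^{(n)})^2-D_i^{(k)}\le3\lambda_i\sqrt{e_n},\qquad k\in\{n,n+1\}. \tag{15}
$$
Summing over $i$ yields $\operatorname{Tr}\Lambda+\|\mathbf u^{(n)}\|^2-D\le3\sqrt{e_n}\operatorname{Tr}\Lambda$.

Let $\tau=\min\{1,3\sqrt{e_n}\operatorname{Tr}\Lambda/\gamma\}$ and $\mathbf u^*=(1-\tau)\mathbf u^{(n)}+\tau\bar{\mathbf u}$. By convexity, $\mathbf u^*$ respects the perception budget and $\operatorname{Tr}\Lambda+\|\mathbf u^*\|^2\le D$. With $D_i^*=\lambda_i+(u_i^*)^2$, it is therefore a minimizer, and $\|\mathbf u^{(n)}-\mathbf u^*\|^2=\mathcal O(e_n)$.

A small fixed $\theta$ in (13) now shows that $e_n$ decays geometrically. By (15), the increments $|D_i^{(n+1)}-D_i^{(n)}|\le3\lambda_i\sqrt{e_n}$ are summable. So $\mathbf D^{(n)}$ converges, and by (15) so does $\mathbf u^{(n)}$. ∎

## Appendix E: Proof of Theorem 3

For $u>0$, differentiating (4) gives $\partial r/\partial D=-b/(2m)$, so the distortion step solves $m=wb$. If $w\le\lambda-u^2$, the solution is $b=1$ and $D=w$. Otherwise $\lambda-b^2u^2=wb$, that is, $2bu^2=\sqrt{w^2+4\lambda u^2}-w$. Substituting in $D=\lambda+u^2-2bu^2$ proves (10). For $u=0$ the minimizer is $\min\{w,\lambda\}$, in agreement with (10).

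By Proposition 1, the function $G+\beta$ of Appendix D is $c$-strongly convex for some $c>0$. Thus $\frac c2\|\mathbf u^{(n)}-\mathbf u^*\|^2\le e_n$. With $\theta=\min\{1,c/(2L)\}$, inequality (13) becomes
$$
e_{n+1}\le(1-\theta/2)\,e_n .
$$
Hence $e_n$ and $\|\mathbf u^{(n)}-\mathbf u^*\|$ are $\mathcal O(q^n)$ with $q=\sqrt{1-\theta/2}$. The map (10) is Lipschitz in $u_i$, and $\varphi_i$ is smooth near $u_i^*$. So $(\mathbf D^{(n)},\mathbf P^{(n)})$ converges at the same rate.

For the gradient, recall from Appendix B that $\partial r_i/\partial u_i>0$ exactly when $u_i^2>|\lambda_i-D_i|$. If $u_i^*=\sigma_i$, then $0<D_i^*<2\lambda_i$ by (10), so this derivative is positive while $\varphi_i'(\sigma_i)=0$. That contradicts optimality. Thus $u_i^*<\sigma_i$, and optimality gives $\partial r_i/\partial u_i\ge-s_2\varphi_i'(u_i^*)>0$.

The minimizer therefore lies in the interior of Case III, with $0<u_i^*<\sigma_i$. There the Lagrangian is smooth in $(\mathbf D,\mathbf P)$, and its gradient vanishes at the minimizer. The gradient is consequently $\mathcal O(q^n)$ after either step of the scheme. ∎
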